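# Monotone Empirical Risk Minimization: Triangles, Parities, and Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is monotone if one more example never increases its expected error, on any distribution. Every classification learner can be converted into a monotone one, but the conversion abandons empirical risk minimization (ERM), and it has been asked which classes admit a monotone ERM. We answer this question for binary classes of finite VC dimension $d$. A monotone ERM can exist only if the class has exactly $2^d$ members and is an affine code over $\mathbb F_2$. Hence no infinite learnable class has one, whatever the tie-breaking rule and however many initial sample sizes are exempted. When ties are broken by a rule that sees only the set of minimizers, the classes with a monotone ERM are exactly the histogram classes. When tie-breaking may inspect the sample, they are exactly the products of codes from a finite list, whose members we constrain but do not enumerate. Finally, we give a class of VC dimension one with no monotone proper PAC learner.

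## 1 Introduction

Collecting more data is worthwhile when it lowers the expected error. Generalization bounds for ERM decrease with the sample size, but they do not say that the learning curve itself decreases (Viering et al., 2019). We study two questions for classification under the zero-one loss: (1) Which hypothesis classes admit an ERM whose learning curve never rises? and (2) Can a monotone learner at least always keep its output inside the class?

Earlier results approach these questions from two sides. ERM has rising learning curves for several convex losses (Loog et al., 2019). Monotone classifiers exist if the output is unrestricted (Pestov, 2022; Bousquet et al., 2022). The construction of Bousquet et al. rests on a monotone ERM for a small symmetric class, and they ask which classes admit one. **Neither side decides this question.** Zero-one empirical risks have many ties, so an impossibility proof must defeat every way of breaking them, including randomized rules that depend on the whole sample.

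Our argument has three steps. First, we show that when several hypotheses are optimal, monotonicity forces the mean prediction of an ERM to converge exponentially fast. Second, we compute the limit with the central limit theorem. It has a square-root singularity that rules out such fast convergence unless the class is affine. Third, for affine classes we compare the finite-sample correction to this limit with the largest correction that tie-breaking can supply.

The results are as follows.

- **Impossibility for every infinite learnable class.** Every ERM for such a class has rises at arbitrarily large sample sizes. For thresholds and halfspaces, a single distribution produces infinitely many rises.
- **A classification.** With fixed tie-breaking, a monotone ERM exists exactly for histogram classes. With arbitrary tie-breaking, only finitely many further building blocks can occur.
- **Necessity of improper outputs.** No general conversion to a monotone learner preserves both properness and PAC guarantees.

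## 2 Related Work

**Non-monotone learning curves.** Devroye et al. (1996) call monotone rules *smart* and ask whether a universally consistent one exists. Viering et al. (2019) pose the monotonicity of learning as an open problem. Loog et al. (2019) give counterexamples for ERM with linear models under the squared, absolute, and hinge losses. These examples concern particular models. Our lower bounds cover every non-affine binary class and every ERM for it.

**Making learners monotone.** Pestov (2022) constructs a universally consistent monotone classifier. Bousquet et al. (2022) convert any classification learner into a monotone one with comparable error, using the fact that ERM with fair tie-breaking is monotone on a pair $\{h,-h\}$. Mhammedi (2021) obtains high-probability monotonicity for general losses. We show that products of such pairs exhaust the positive cases for ERM with fixed tie-breaking.

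**Monotonicity within a model.** Optimally tuned ridge regression is monotone for isotropic Gaussian data (Nakkiran et al., 2021). Maximum likelihood is monotone in several well-specified families (Sellke and Yin, 2025). These guarantees restrict the distribution, whereas we require monotonicity for all distributions.

**Boundary arguments and codes.** An unbiased test with continuous power has constant power on the boundary between the hypotheses (Lehmann and Romano, 2005). Proposition 1 is a quantitative analogue of this fact. Our combinatorial step is a variant of the fact that binary almost affine codes are affine (Beimel and Chor, 1994; Simonis and Ashikhmin, 1998). We prove the form that we need.

## 3 Learning Curves and Class Structure

We first prove a **freezing inequality** for monotone proper learners (Section 3.1). We use it to **exclude all non-affine classes** (Section 3.2), to **classify the affine ones** (Section 3.3), and to **separate proper from improper learning** (Section 3.4). Appendix A contains all proofs.

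### 3.1 Freezing of mean predictions

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be a nonempty class of finite VC dimension $d$. Hypotheses and singletons are measurable. A learner $A$ maps a sample $S\in(\mathcal X\times\{\pm1\})^n$ to a random classifier. It is *proper* if its output lies in $\mathcal H$. It is an *ERM* if its output also minimizes the number of training mistakes over $\mathcal H$.

Let $L_P(h)$ be the error of $h$ under $P$. For $S\sim P^n$, define the learning curve, the excess risk, and the mean prediction by
$$R_n(P)=\mathbb E\,L_P(A(S)),\qquad \mathcal E_n(P)=R_n(P)-\inf_{\mathcal H}L_P,\qquad w_n^P(x)=\mathbb E\,A(S)(x).$$
A *rise* at $n$ means $R_{n+1}(P)>R_n(P)$. The learner is *monotone* if it has no rise for any $P$ and any $n\ge0$. It is *eventually monotone* if this holds for all $n\ge n_0$, with $n_0$ independent of $P$.

**Proposition 1 (freezing).** Let $A$ be proper and $n\ge1$. Let $P$ have finite support, with $P(x,+1),P(x,-1)\ge\beta>0$. Suppose that there is no rise at $n$ for any distribution obtained from $P$ by moving mass between $(x,+1)$ and $(x,-1)$. Then
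$$\boxed{\;|w_{n+1}^P(x)-w_n^P(x)|\le\frac{5n}{\beta}\sqrt{\mathcal E_n(P)}.\;}\tag{1}$$
**A monotone learner that has nearly reached the optimal set can no longer drift within it.** Otherwise a slight change in the labels would make that drift harmful.

### 3.2 Non-affine classes

We call $\mathcal H$ *affine* if it contains the pointwise product of any three of its members. An affine class of VC dimension $d$ has exactly $2^d$ members.

The next result tolerates inexact minimization. A proper learner is a *near-ERM* if, for each finite $F\subseteq\mathcal X$, there is a sequence $b_n=o(\sqrt n)$ such that on $n$-samples with inputs in $F$ it makes at most $b_n$ more training mistakes than the best hypothesis.

**Proposition 2 (non-affine classes).**

(a) If $\mathcal H$ is not affine, no near-ERM for $\mathcal H$ is eventually monotone. In particular,
$$\boxed{\;\mathcal H\text{ has an eventually monotone ERM}\ \Longrightarrow\ |\mathcal H|=2^d.\;}$$

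(b) There is an absolute integer constant $C$ with the following property. If $\mathcal H$ is infinite, then for every ERM and all large $n$, some $P$ satisfies $\mathcal E_{Cn}(P)>1.05\,\mathcal E_n(P)$.

(c) Suppose that on each finite set, every hypothesis agrees with infinitely many others. Then every near-ERM has infinitely many rises on a single distribution.

### 3.3 Affine classes

A *histogram class* is given by a classifier $h_0$ and finitely many disjoint cells. Its members are obtained by negating $h_0$ on any collection of these cells.

An ERM has *fixed tie-breaking* if the law of its output depends only on $n$ and the set of empirical minimizers. Examples are uniform choice, choice by a preference order, and sampling from a prior restricted to the minimizers.

**Proposition 3 (fixed tie-breaking).** The following are equivalent.

1. $\mathcal H$ is a histogram class.
2. $\mathcal H$ has a monotone ERM with fixed tie-breaking.
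3. $\mathcal H$ has an eventually monotone ERM with fixed tie-breaking.

For arbitrary tie-breaking we describe an affine class by its *code*. We delete the points at which all hypotheses agree. We call $x$ and $x'$ equivalent if $h(x)h(x')$ does not depend on $h$, and we keep one point from each equivalence class. The code is the restriction of $\mathcal H$ to the remaining finite set. We identify codes that differ by permuting or negating coordinates. A *circuit* is a minimal nonempty set of coordinates whose product is constant on the code.

**Proposition 4 (arbitrary tie-breaking).** There is a finite list $\mathcal L$ of codes, independent of $\mathcal H$ and $d$, such that
$$\boxed{\;\mathcal H\text{ has a monotone ERM}\iff \mathcal H\text{ is affine and its code is a Cartesian product of members of }\mathcal L.\;}$$
The list contains the one-coordinate code $\{\pm1\}$. No affine class with a circuit of 29 or more points has an eventually monotone ERM.

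**Inspecting the sample to break ties can thus add at most finitely many building blocks to the histogram cell.**

### 3.4 Proper learners

Every class of finite VC dimension has a monotone PAC learner (Bousquet et al., 2022). That learner cannot always be proper.

**Proposition 5 (properness).** Let $\mathcal X=\mathbb R$, and let $\mathcal H$ consist of the increasing thresholds with rational cut points. Suppose a proper learner has no rise at any $n\ge1$. Then, for every $n\ge1$, the supremum of $R_n(P)$ over realizable $P$ is at least $1/2$.

## 4 Examples

| Class | Monotone ERM | Source |
|---|---|---|
| Histograms on a fixed finite partition | Yes | Proposition 3 |
| Any finite class whose size is not a power of two | No | Proposition 2(a) |
| Intervals, rectangles, or any other infinite VC class | No | Proposition 2(a), (b) |
| Thresholds on $\mathbb R$; halfspaces in $\mathbb R^p$ | No; one distribution gives infinitely many rises | Proposition 2(c) |
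| Parities on at least 2 bits | None with fixed tie-breaking | Proposition 3 |
| Parities on at least 28 bits | No | Proposition 4 |

For the last two rows, the $p$ unit vectors of $\mathbb F_2^p$ and their sum form a circuit of $p+1$ points.

## 5 Conclusion

Distribution-free monotonicity forces an ERM class to be an affine code, and under fixed tie-breaking a histogram class. The obstruction is that ERM chooses among equally good hypotheses with probabilities that depend on the sample size.

**Implications.** For infinite classes of finite VC dimension, no tie-breaking rule makes ERM monotone. Neither does a penalty that changes the average training loss by $o(n^{-1/2})$.

**Limitations and future work.** We do not determine whether $\mathcal L$ needs any code other than $\{\pm1\}$. The smallest undecided case is the three-point parity code with sample-dependent tie-breaking. Our distributions have label noise, so monotonicity over realizable distributions alone is a separate question. We also leave open the multiclass case, and whether every VC class has an eventually monotone proper PAC learner.

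## References

Beimel, A. and Chor, B. (1994). Universally ideal secret-sharing schemes. *IEEE Transactions on Information Theory*.

Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S., and Stemmer, U. (2022). Monotone learning. *COLT*.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Erdős, P. and Rado, R. (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society*.

Esseen, C.-G. (1945). Fourier analysis of distribution functions. *Acta Mathematica*.

Harter, H. L. (1961). Expected values of normal order statistics. *Biometrika*.

Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics*.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*. Springer.

Loog, M., Viering, T., and Mey, A. (2019). Minimizers of the empirical risk and risk monotonicity. *NeurIPS*.

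Mhammedi, Z. (2021). Risk monotonicity in statistical learning. *NeurIPS*.

Nakkiran, P., Venkat, P., Kakade, S., and Ma, T. (2021). Optimal regularization can mitigate double descent. *ICLR*.

Pestov, V. (2022). A universally consistent learning rule with a universally monotone error. *JMLR*.

Sellke, M. and Yin, S. (2025). On learning-curve monotonicity for maximum likelihood estimators. Preprint.

Simonis, J. and Ashikhmin, A. (1998). Almost affine codes. *Designs, Codes and Cryptography*.

Viering, T., Mey, A., and Loog, M. (2019). Open problem: Monotonicity of learning. *COLT*.

## Appendix A: Theoretical Results and Proofs

Sections A.1–A.4 prove the claims of Sections 3.1–3.4.

For finitely supported $P$, put $\mu_P(x)=P(x,+1)-P(x,-1)$. Then
$$L_P(h)=\tfrac12(1-\langle\mu_P,h\rangle),\qquad R_n(P)=\tfrac12(1-\langle\mu_P,w_n^P\rangle).$$
Let $T(x)$ be the sum of the sample labels at $x$. An ERM maximizes the score $\langle T,h\rangle$. Since $\|P^n-P'^n\|_1\le n\|P-P'\|_1$, every learner satisfies
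$$|w_n^P(x)-w_n^{P'}(x)|\le n\|P-P'\|_1.\tag{2}$$

We use two reductions freely. Negating all hypotheses and labels at chosen points changes no risk. An ERM for $\mathcal H$ induces an ERM for each restriction $\mathcal H|_F$, which inherits monotonicity, eventual monotonicity, and fixed tie-breaking.

We set $\operatorname{sgn}0=0$ and write $\varphi,\Phi$ for the standard normal density and distribution function.

### A.1 Freezing

**Proof of Proposition 1.** Let $\Delta=w^P_{n+1}(x)-w^P_n(x)$. For $|\delta|\le2\beta/n$, let $P'$ move mass $\delta/2$ from $(x,-1)$ to $(x,+1)$. Then
$$\mu_{P'}=\mu_P+\delta\mathbf 1_x,\qquad \|P'-P\|_1=|\delta|,\qquad P'^n\le(1+1/n)^nP^n\le eP^n.$$
Put $g(h)=2(L_P(h)-\min_{\mathcal H}L_P)$, which is nonnegative on $\mathcal H$. Since $A$ is proper,
$$\langle\mu_P,w^{P'}_{n+1}-w^{P'}_n\rangle\le\mathbb E_{P'^n}\,g(A(S))\le2e\,\mathcal E_n(P).$$
There is no rise for $P'$. Together with (2), this gives
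$$0\le\langle\mu_{P'},w^{P'}_{n+1}-w^{P'}_n\rangle\le2e\,\mathcal E_n(P)+\delta\Delta+(2n+1)\delta^2.$$
Take $\theta\in(0,1]$ with $\theta^2\ge\mathcal E_n(P)$. Choose $|\delta|=2\beta\theta/n$, with sign opposite to $\Delta$. Since $\beta\le1/2$,
$$|\Delta|\le(en/\beta+6\beta)\theta\le5n\theta/\beta.$$
Letting $\theta$ decrease to $\sqrt{\mathcal E_n(P)}$ proves (1). ∎

### A.2 Triangles and non-affine classes

A *triangle* consists of a finite set $G$, a pattern $u$ on $G$, and points $x,y$ such that $V=\{h\in\mathcal H:h|_G=u\}$ realizes exactly three patterns on $(x,y)$. Necessarily $x\ne y$ and $x,y\notin G$.

**Lemma A.1 (triangle-free classes).** A class of finite VC dimension with no triangle is finite and affine.

**Proof.** We first show by induction that every finite restriction is affine. Suppose $\mathcal H|_F$ is affine, and add a point $x$. By linear algebra there is $B\subseteq F$ such that $\mathcal H|_F$ projects bijectively onto $\{\pm1\}^B$. For $b\in\{\pm1\}^B$, let $\nu(b)\in\{1,2\}$ count the values at $x$ that are compatible with $b$.

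Let $b,b'$ differ only at $y\in B$. Fixing $B\setminus\{y\}$ leaves $\nu(b)+\nu(b')$ patterns on $(x,y)$. This number is not three, so $\nu$ is constant. If $\nu\equiv2$, the new restriction is $\mathcal H|_F\times\{\pm1\}$, which is affine.

If $\nu\equiv1$, the value at $x$ is a function $f(b)$. Suppose the product of $f$ over some two-dimensional subcube, with free coordinates $y,y'$, is $-1$. On this subcube, $f$ depends on $y'$ for exactly one value of $y$. Fixing $B\setminus\{y,y'\}$ then leaves three patterns on $(x,y)$, a contradiction. Hence all these products are $+1$. It follows that flipping a given coordinate multiplies $f$ by a sign that does not depend on $b$. Thus $f$ is a signed product of coordinates, and the new restriction is affine.

The set $B$ is shattered, so every finite restriction has at most $2^d$ elements. Hence $\mathcal H$ is finite. A product of three hypotheses agrees with some hypothesis on each finite set. By finiteness it belongs to $\mathcal H$. ∎

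**Lemma A.2 (a triangle forces rises).** Fix a triangle and a near-ERM. Let $Q$ be a distribution on $G\times\{\pm1\}$ for which $u$ is the only optimal pattern in $\mathcal H|_G$, and let $m\in(0,1)$. If $G$ is empty, omit $Q$ and take $m=1$. Then, for infinitely many $n$, there is a rise at $n$ for some distribution $(1-m)Q+mQ'$ with $Q'$ supported on $\{x,y\}\times\{\pm1\}$.

**Proof.** We may assume that the missing pattern is $(h(x),h(y))=(-1,+1)$. Let $U_z$ put a fair label at $z$. For $0\le\varepsilon\le m/2$, set
$$P_\varepsilon=(1-m)Q+(m-\varepsilon)U_x+\varepsilon U_y.$$
The optimal hypotheses form the set $V$. All others have excess risk at least some $\gamma>0$ that does not depend on $\varepsilon$. We apply Hoeffding's inequality to the finitely many patterns on $G\cup\{x,y\}$. It shows that the output lies outside $V$ with probability at most $C_1e^{-c_1n}$, uniformly in $\varepsilon$. The same bound holds for $\mathcal E_n(P_\varepsilon)$.

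Next we find the limit of the mean prediction. Within $V$, up to a common term, the best score with $h(x)=+1$ is $T(x)+|T(y)|$. The best score with $h(x)=-1$ is $-T(x)-T(y)$. Hence an output in $V$ satisfies
$$h(x)=\operatorname{sgn}\big(T(x)+T(y)^+\big)\quad\text{whenever }|T(x)+T(y)^+|>b_n.\tag{3}$$
Let $Z,Z'$ be independent standard normals. The central limit theorem gives
$$\lim_nw_n^{P_\varepsilon}(x)=\mathbb E\operatorname{sgn}\big(\sqrt{m-\varepsilon}\,Z+\sqrt\varepsilon\,(Z')^+\big)=\frac1\pi\arcsin\sqrt{\varepsilon/m}.\tag{4}$$
Indeed, the argument of the sign is positive on a half-plane together with a wedge of angle $\arcsin\sqrt{\varepsilon/m}$.

Suppose the conclusion fails. Then (1) applies to $P_\varepsilon$ for all large $n$, with $\beta=m/4$. Summing it shows that $w_n^{P_\varepsilon}(x)$ is within $C_2e^{-c_2n}$ of the limit (4), uniformly in $\varepsilon$. We compare $P_\varepsilon$ with $P_0$ by (2) and obtain
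$$\sqrt\varepsilon/\pi\le2n\varepsilon+2C_2e^{-c_2n}.$$
This is false for $\varepsilon=n^{-4}$ and large $n$. ∎

**Proof of Proposition 2(a).** Lemma A.1 supplies a triangle. Apply Lemma A.2 with $Q$ uniform on the graph of $u$. ∎

**Proof of Proposition 2(b).** Fix any point. One of its labels is taken by infinitely many hypotheses. By Lemma A.1 this subclass has a triangle, so $\mathcal H$ has a triangle with $G\ne\emptyset$. Let $Q$ be uniform on the graph of $u$. Put $\alpha=10^{-3}$ and $m=\alpha/n$, and consider $P_0$ and $P_{m/2}$ as above.

At sample size $n$, both mean predictions at $x$ are within $2\alpha$ of $w_n^Q(x)$, by (2). At sample size $Cn$, the label counts at $x$ and $y$ converge as $n\to\infty$ to independent Poisson variables with total mean $C\alpha$. For large $C$ their normal approximation is accurate. By (3) and (4), we can fix an absolute $C\ge2$ such that, for large $n$, the two mean predictions are within $\alpha$ of $0$ and $1/4$, respectively. Hence one of the two distributions has $|w_{Cn}(x)-w_n(x)|\ge1/8-3\alpha$.

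Move label mass at $x$ so that $\mu(x)=\delta$, where $|\delta|=\alpha/(Cn)$ and the sign of $\delta$ is opposite to this difference. By (2), each mean prediction changes by at most $\alpha$. For large $n$, a hypothesis in $V$ now has excess risk $|\delta|(1-\operatorname{sgn}(\delta)h(x))/2$. Outputs outside $V$ have exponentially small probability. Therefore
$$\mathcal E_n\le(1+o(1))|\delta|,\qquad \mathcal E_{Cn}-\mathcal E_n\ge\big(\tfrac1{16}-\tfrac52\alpha-o(1)\big)|\delta|=(0.06-o(1))|\delta|.\qquad∎$$

**Proof of Proposition 2(c).** We construct nested closed $\ell_1$-balls of countably supported distributions, with radii tending to zero. The $j$th ball has a finitely supported center $P_j$, and all its members rise at $n_1<\dots<n_j$. The initial ball is arbitrary.

Choose a pattern that is optimal for $P_j$ on its inputs. Infinitely many hypotheses extend it. By Lemma A.1 there is a triangle $(G,u,x,y)$ in which $u$ extends this pattern. Let $Q$ mix $P_j$ with a small amount of the uniform distribution on the graph of $u$. Then $u$ is the only optimal pattern for $Q$.

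Lemma A.2 with small $m$ gives a finitely supported $P_{j+1}$ in the interior of the $j$th ball, with a rise at some $n_{j+1}>n_j$. Each $R_n$ is continuous in $\ell_1$, so this rise persists on a small ball around $P_{j+1}$. By completeness, the balls have a common member. ∎

### A.3 Parity constraints and affine classes

Let $\mathcal H$ be affine and fix $h_0\in\mathcal H$. The functions $hh_0$ form a group isomorphic to $\mathbb F_2^d$. Evaluation at a point is a character of this group, which we view as a vector in $\mathbb F_2^d$. The coordinates of the code are distinct nonzero vectors. Circuits are minimal linearly dependent sets, so they have at least three points. On a circuit, $\mathcal H$ realizes exactly the patterns with one prescribed product. The class is a histogram class if and only if its code has no circuit.

We begin with a calculation. Let $Y_1,\dots,Y_k$ be independent Poisson variables with integer mean $\lambda$. Let $Z^*$ be the maximum of $k$ independent standard normals. Define
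$$m_k=\mathbb EZ^*,\qquad c_k=\frac{\mathbb E(Z^*)^2-1}{6},\qquad \psi_k(\lambda)=\mathbb E\min_iY_i-\lambda+m_k\sqrt\lambda.$$

**Lemma A.3 (Poisson minima).** As $\lambda\to\infty$,
$$\psi_2(\lambda)\sim\frac1{16\sqrt{\pi\lambda}},\qquad \Pr(Y_1=Y_2)\sim\frac1{2\sqrt{\pi\lambda}},\qquad \psi_k(\lambda)\to c_k>0\quad(k\ge3).$$

**Proof.** Let $X=Y_1-Y_2$. Then $\Pr(X=j)=e^{-2\lambda}I_{|j|}(2\lambda)$, where the modified Bessel functions satisfy
$$I_j(z)=\frac{e^z}{\sqrt{2\pi z}}\Big(1-\frac{4j^2-1}{8z}+O(z^{-2})\Big).$$
This gives the second claim. The Poisson identity $\mathbb E[Yf(Y)]=\lambda\mathbb Ef(Y+1)$ yields
$$\mathbb E|X|=2\lambda\big(\Pr(X=0)+\Pr(X=1)\big)=2\sqrt{\lambda/\pi}\,\Big(1-\frac1{16\lambda}+O(\lambda^{-2})\Big).$$
The first claim follows from $\mathbb E\min(Y_1,Y_2)=\lambda-\mathbb E|X|/2$ and $m_2=1/\sqrt\pi$.

For the third claim, put $z_j=(j+\frac12-\lambda)/\sqrt\lambda$. The lattice Edgeworth expansion (Esseen, 1945) gives, uniformly in integers $j$,
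$$\Pr(Y_1>j)=1-\Phi(z_j)+\frac{(z_j^2-1)\varphi(z_j)}{6\sqrt\lambda}+O(1/\lambda).$$
We insert it into $\mathbb E\min_iY_i=\sum_{j\ge0}\Pr(Y_1>j)^k$ for the indices with $|z_j|\le\log\lambda$. The remainders sum to $O(\log\lambda/\sqrt\lambda)$. For the other indices, Chernoff bounds show that replacing the summand by $(1-\Phi(z_j))^k$ costs $o(1)$ in total.

By the midpoint rule, $\sum_{j\ge0}(1-\Phi(z_j))^k=\lambda-m_k\sqrt\lambda+o(1)$. The first-order terms form a Riemann sum for
$$\frac k6\int(z^2-1)\varphi(z)(1-\Phi(z))^{k-1}dz=c_k.$$
Two integrations by parts give $6c_k=\frac12k(k-1)(k-2)\int\varphi^3\Phi^{k-3}$, which is positive for $k\ge3$. ∎

We now define a family of test classes. For $J\ge1$, $k\ge2$, and $q\ge0$, the class $\Theta(J,k,q)$ has one *probe* point $x$, a set of $q$ *guard* points, and $J$ disjoint *groups* of $k$ points. It contains all patterns such that, for each group, the product over the probe, the guards, and that group is $-1$. Up to signs, a circuit of $k+1$ points is $\Theta(1,k,0)$.

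Fix $k$ and $q$. For large $n$, put
$$\lambda=\lceil\log^2n\rceil,\qquad a=\lambda/n,\qquad \kappa=\sqrt{2/(\pi n)},$$
and let $1\le J\le\lambda$. The distribution $P$ gives mass $a$ to each group point and mass $2Ja$ to each guard, always with label $+1$. The remaining mass $D=1-O(\lambda^2/n)$ lies at the probe, with $\mu_P(x)=Ja$.

For a sample, let $M$ be the number of examples at the probe. Let $W$ be the sum, over the groups, of the smallest count in each group.

**Lemma A.4 (probe identity).** Suppose an ERM for $\Theta(J,k,q)$ has no rise at any sample size $\ell\ge n$. For $S\sim P^n$, define
$$t_n=\kappa^{-1}\,\mathbb E\big[A(S)(x)\,\mathbf 1\{T(x)=W\}\big].$$
Then
$$\boxed{\;J\psi_k(\lambda)=t_n+O(n^{-1/2}).\;}\tag{5}$$
The group counts are within total variation $O(n^{-1/2})$ of independent Poisson variables with mean $\lambda$. Outside an event of probability $O(n^{-10})$,
$$\Pr\big(T(x)=W\mid\text{non-probe counts}\big)=\kappa\,\mathbf 1\{W\equiv M\bmod2\}\,(1+O(n^{-1/2})).\tag{6}$$
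All constants depend only on $k$ and $q$.

**Proof.** *Step 1: the output.* The risk of a pattern is a constant plus the sum of $\mu_P$ over its negative coordinates. This sum is at least $Ja$. Equality holds if only the probe is negative. It also holds if the negative coordinates consist of one point from each group.

Call a sample *good* if every group point appears and every guard count exceeds $W$. The number of training mistakes is a constant plus the sum of $T$ over the negative coordinates. On a good sample, the least such sum with $h(x)=-1$ is $T(x)$, attained only when the probe alone is negative. The least sum with $h(x)=+1$ is $W$, attained only by choosing one least frequent point from each group. Hence on a good sample the output is optimal for $P$, and $A(S)(x)=\operatorname{sgn}(T(x)-W)$ unless $T(x)=W$.

At sample size $\ell$, each guard count has mean $2Ja\ell$. The variable $W$ is at most a binomial variable with mean $Ja\ell$. By Chernoff bounds, the sample is bad with probability $O(\lambda e^{-ca\ell})$ for an absolute $c>0$. This also bounds $\mathcal E_\ell(P)$. We sum (1) over $\ell\ge n$, with $\beta=1/4$. Since $an=\lambda\ge\log^2n$,
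$$w_n^P(x)=\lim_{\ell\to\infty} w_\ell^P(x)+O(n^{-10}).\tag{7}$$

*Step 2: the limit.* The variable $T(x)-W$ is the maximum of $T(x)-\sum_jT(z_j)$ over all choices of one point $z_j$ per group. Each of these is a mean-zero random walk. The second-moment matrix of one increment of $T$ is diagonal, with the point masses on the diagonal. Therefore $(T(x)-W)/\sqrt\ell$ converges in law to $\sqrt DZ+\sqrt a\sum_jZ_j^*$, where $Z$ is standard normal, the $Z_j^*$ are copies of $Z^*$, and all are independent. It follows that
$$\lim_\ell w_\ell^P(x)=\mathbb E\Big[2\Phi\Big(\sqrt{a/D}\sum_jZ_j^*\Big)-1\Big]=\kappa\big(Jm_k\sqrt\lambda+O(n^{-1/2})\big).\tag{8}$$

*Step 3: sample size $n$.* Outside an event of probability $O(n^{-10})$, the non-probe counts total $O(\lambda^2)$. We condition on such counts. Then $T(x)$ is a sum $T_M$ of $M=n-O(\lambda^2)$ independent signs with mean $\eta=Ja/D$. For $|i|=O(\lambda^2)$, Stirling's formula gives
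$$\Pr(T_M=i)=\kappa\,\mathbf 1\{i\equiv M\bmod 2\}\,(1+O(\lambda^4/n)).\tag{9}$$
This proves (6). The same estimate holds with $M-1$ signs and with any mean in $[0,\eta]$.

The derivative of $\mathbb E\operatorname{sgn}T_M$ with respect to the mean of the signs is
$$\tfrac M2\,\mathbb E\big[\operatorname{sgn}(T_{M-1}+1)-\operatorname{sgn}(T_{M-1}-1)\big]=M\kappa\,(1+O(\lambda^4/n)).$$
Moreover, $\operatorname{sgn}(T_M-i)-\operatorname{sgn}(T_M-i-1)$ is the indicator of $T_M\in\{i,i+1\}$. By (9), its mean is $\kappa(1+O(\lambda^4/n))$. Since $M\eta=J\lambda(1+O(\lambda^2/n))$, the conditional mean of $\operatorname{sgn}(T(x)-W)$ is $\kappa(J\lambda-W+O(\lambda^6/n))$.

The total count in the groups is binomial. It is within total variation $n(Jka)^2=O(\lambda^4/n)$ of a Poisson variable (Le Cam, 1960). Splitting it uniformly among the group points gives the claimed Poisson approximation. In both models, $W=O(\lambda^2)$ apart from negligible tails. Thus
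$$w_n^P(x)=\kappa\big(J\lambda-J\,\mathbb E\min_iY_i+t_n+O(n^{-1/2})\big).$$
Comparing this with (7) and (8) proves (5). ∎

**Lemma A.5 (products).** An affine class has a monotone ERM if and only if its code does. A Cartesian product of codes has one if and only if each factor does.

**Proof.** Necessity follows by restriction. For sufficiency, we replace each example by the corresponding example at the representative of its point, negating the label when the two coordinates are opposite. This preserves the loss of every hypothesis. We discard examples at points where all hypotheses agree. We then run each factor's ERM on the examples in its own domain.

The result is an ERM for the whole class. Suppose a factor's domain has mass $p$, and its conditional learning curve is $r(\cdot)$. It contributes $p\,\mathbb E\,r(\operatorname{Bin}(n,p))$ to the risk. This is nonincreasing in $n$, because $r$ is nonincreasing. ∎

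**Proof of Proposition 3.** We first prove $1\Rightarrow2$. For the code $\{\pm1\}$, use majority vote with a fair coin on ties. For each $\eta>0$, this is a symmetric Bayes test between label means $\eta$ and $-\eta$ under equal priors. Its error probability cannot increase with the sample size, so the learner is monotone. The construction of Lemma A.5 then gives a monotone ERM that chooses uniformly among the minimizers.

The implication $2\Rightarrow3$ is immediate.

Now assume 3. By Proposition 2(a), the class is affine. Suppose it has a circuit, and restrict the learner to $\Theta(1,k,0)$. This class consists of the patterns with an odd number of negative coordinates, so it is invariant under permutations of its $k+1$ points.

We symmetrize the learner. We apply a uniform random permutation to the points, run the learner, and undo the permutation. The result is an eventually monotone ERM. Its output law is invariant under every permutation that preserves the set of minimizers. On a good sample, each minimizer has exactly one negative coordinate. Hence the output is uniform on the minimizers.

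Suppose $T(x)=W$ and exactly $s$ group points attain the smallest count. Then the conditional mean of the output at $x$ is $(s-1)/(s+1)$. By (6) and Lemma A.3, $t_n=O(\lambda^{-1/2})$. For $k\ge3$, this contradicts (5), because $\psi_k\to c_k>0$.

Let $k=2$. Only $s=2$ contributes, and then $M\equiv n\bmod 2$. Hence
$$t_n=\tfrac13\Pr(Y_1=Y_2,\ Y_1\equiv n\bmod2)+O(n^{-1/2}).$$
The sequence $\Pr(Y_1=j)^2$ is unimodal with maximum $O(1/\lambda)$. Its even and odd sums therefore differ by $O(1/\lambda)$. By Lemma A.3,
$$t_n\sim\frac1{12\sqrt{\pi\lambda}},\qquad \psi_2(\lambda)\sim\frac1{16\sqrt{\pi\lambda}}.$$
This again contradicts (5). Thus there is no circuit, and $\mathcal H$ is a histogram class. ∎

**Proof of Proposition 4.** *Step 1: long circuits.* Take $J=1$ and $q=0$. For any eventually monotone ERM, (6) gives $|t_n|\le\Pr(W\equiv M\bmod2)+o(1)$.

The parity of $W-M$ is that of $n$ plus the sum of all group counts except one smallest count. In the Poisson model, the smallest count is unique with probability $1-o(1)$. On the event that $Y_i$ is the unique minimum, condition on all counts except some $Y_{i'}$ with $i'\ne i$. The remaining requirement is $Y_{i'}>Y_i$. By unimodality, its even and odd parts have probabilities that differ by $O(\lambda^{-1/2})$. Thus $|t_n|\le1/2+o(1)$, and (5) forces $c_k\le1/2$.

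However, $m_k$ increases with $k$, and $m_{28}>2.01$ (Harter, 1961). For $k\ge28$, we get $c_k\ge(m_k^2-1)/6>1/2$. This excludes circuits of 29 or more points.

*Step 2: many groups.* Fix $2\le k\le28$ and $0\le q\le28$, and take $J=\lambda$. By Lemma A.3, $J\psi_k(\lambda)\to\infty$. By (6), $|t_n|\le1+o(1)$. The constants in Lemma A.4 do not depend on the learner. Hence, for large $n$, the class $\Theta(\lambda,k,q)$ has no monotone ERM.

Deleting groups is a restriction. Therefore there is an absolute $J_0\ge2$ such that none of the classes $\Theta(J_0,k,q)$ with $k,q\le28$ has a monotone ERM.

*Step 3: finiteness.* Call a code *indecomposable* if it is not a Cartesian product over two nonempty sets of coordinates. Let $\mathcal L$ consist of the indecomposable codes that have a monotone ERM. Every code is a product of indecomposable ones, so Lemma A.5 gives the stated equivalence. Proposition 3 shows that $\{\pm1\}\in\mathcal L$. It remains to bound the number of coordinates of a member of $\mathcal L$.

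Choose a basis $B$ among its coordinates. Each other coordinate $z$ lies in a unique circuit $C_z\subseteq B\cup\{z\}$. Join $z$ to each $b\in C_z\cap B$. This bipartite graph is connected, because its components would otherwise factor the code. We bound its degrees and its diameter.

By Step 1, each $z\notin B$ has degree at most 27. For a basis vertex $b$, we use the sunflower lemma (Erdős and Rado, 1960). It states that any family of more than $s!\,(J_0-1)^s$ sets of size $s$ contains $J_0$ sets whose pairwise intersections all equal one set $K$.

If $b$ has sufficiently large degree, we obtain such circuits $C_z$, of a common size at most 28, with $b\in K\subseteq B$. The sets $C_z\setminus K$ are disjoint and have a common size $k$. We have $k\ge2$, because otherwise two coordinates would be the same vector. On the union of these circuits, the basis coordinates are free and each $z$ is determined by its own circuit. Up to signs, this restriction is $\Theta(J_0,k,|K|-1)$. That contradicts Step 2, so all degrees are bounded.

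Finally, let $b_0,z_1,b_1,\dots,z_t,b_t$ be a shortest path between two basis vertices. Modulo the span of $B\setminus\{b_0,\dots,b_t\}$, we have $z_i=b_{i-1}+b_i$. Hence $\{b_0,z_1,\dots,z_t,b_t\}$, together with these other basis vectors, is dependent and contains a circuit. Comparing the coefficients of $b_0,\dots,b_t$ shows that the circuit uses all or none of $b_0,z_1,\dots,z_t,b_t$. It cannot use none, since $B$ is independent. Step 1 gives $t+2\le28$.

A connected graph of bounded degree and bounded diameter has bounded size. Hence $\mathcal L$ is finite. ∎

### A.4 Proper learners

**Proof of Proposition 5.** Fix $\varepsilon>0$. For irrational $x$, let $\pi_x$ be the law of the cut point when the learner receives one example at $x$ with a fair label. This law has no atom at $x$. Hence some $\delta_x>0$ satisfies $\pi_x((x-\delta_x,x+\delta_x))\le\varepsilon$.

For some $\delta_0>0$, uncountably many irrationals have $\delta_x\ge\delta_0$. Two of them satisfy $0<x'-x<\delta_0$. Let $P$ be uniform on $\{x,x'\}\times\{\pm1\}$. Every hypothesis is optimal for $P$. By (1), neither $w_n^P(x)$ nor $w_n^P(x')$ depends on $n\ge1$.

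The cut point falls in $(x,x')$ with probability $(w_n^P(x')-w_n^P(x))/2$. This probability is at most $\varepsilon$ for $n=1$, and hence for every $n\ge1$.

Let $P^*$ be uniform on $\{(x,-1),(x',+1)\}$. It is realizable, and $(P^*)^n\le2^nP^n$. Every cut point outside $(x,x')$ has error $1/2$ under $P^*$. Therefore $R_n(P^*)\ge(1-2^n\varepsilon)/2$. Letting $\varepsilon\to0$ proves the claim. ∎
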